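# Tightness of the Logarithmic Bound for Products of Positive Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the logarithmic transformation bound for the product of $p$ variables over a positive box with the convex envelope. The largest ratio of the two is Specht's ratio of $\max_j y_j^U/y_j^L$, whatever $p$ is. Suppose further that the numbers $\log(y_j^U/y_j^L)$ are independent, with uniformly bounded densities and second moments. We prove that, with probability tending to one, the relative gap is at most $e^{-2H+o(p)}$ at all points simultaneously, where $H$ is the entropy of the position of the point in the box. The exponent is sharp, and the gap is $e^{-p+o(p)}$ on all but a vanishing fraction of the box. At most points of such a box, the recursive McCormick bound is exponentially smaller than the envelope under every bracketing.

**Key words:** Convex envelopes, Multilinear functions, Logarithmic transformation, Random subset sums

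## 1. Introduction

We study lower bounds for the monomial

$$\varphi^p(y):=\prod_{j=1}^p y_j \tag{1}$$

over a box $\prod_j[y_j^L,y_j^U]$ with $0<y_j^L<y_j^U$. Monomials are the terms of multilinear functions, and positive boxes arise as soon as branching moves the lower bounds away from zero.

The convex envelope of (1) is polyhedral [17], but explicit descriptions are known only in special cases. These include $p=2$ [15], $p=3$ [16], and boxes in which all ratios $y_j^U/y_j^L$ are equal [21]. For the last case, Adams, Gupte and Xu [1] determine the distance from the envelope to the function. Lee, Skipper and Speakman [10] treat nonnegative boxes with at most one positive lower bound. On other boxes one usually applies McCormick's inequalities recursively. Luedtke, Namazifar and Linderoth [11] show that this can be arbitrarily weaker than the envelope, and Speakman and Lee [19] measure the loss for $p=3$.

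Ryoo and Sahinidis [18], extending Hamed [7], consider four schemes: arithmetic intervals (`AI`), recursive arithmetic intervals (`rAI`), logarithmic transformation (`Loga`), and exponent transformation (`Expo`). The scheme `Loga` writes (1) as $\exp(\sum_j\log y_j)$ and replaces each logarithm by its secant. They observe that it does well near the middle of the box, and they conjecture that neither it nor an interval scheme dominates the other. Related transformations are studied in [14, 13, 9]. We know of no earlier result on the following question: *how far is* `Loga` *from the convex envelope?*

We show that, in high degree, it is usually extremely close. Let $t\in[0,1]^p$ be the position of $y$ in the box, let $\Gamma(t)$ be the relative amount by which the envelope exceeds `Loga`, and put

$$H(t):=\sum_{j}h(t_j),\qquad h(s):=-s\log s-(1-s)\log(1-s). \tag{2}$$

Suppose that the numbers $\log(y_j^U/y_j^L)$ are independent, with uniformly bounded densities and second moments. Our main result (Theorem 4) is that, with probability tending to one,

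$$\Gamma(t)\leqslant e^{-2H(t)+o(p)}\qquad\text{for all } t\in[0,1]^p. \tag{3}$$

A matching lower bound holds with probability tending to one at each prescribed point with $H(t)\geqslant1$. As a result, $\Gamma=e^{-p+o(p)}$ on almost all of the box. We also find the exact maximum of $\Gamma$ for every positive box, and it does not depend on $p$.

Behind (3) is a rounding theorem for random weights (Theorem 3). At the center of the box it reduces to number partitioning, whose exponent was found by Karmarkar, Karp, Lueker and Odlyzko [8]. Lueker [12] and Borst, Dadush and Mikulincer [3] approximate whole ranges of targets by random subset sums, with exponentially small errors but unspecified exponents. For partitions into parts of prescribed unequal sizes, Borgs, Chayes, Mertens and Pittel [2] prove a lower bound with an entropy exponent and an upper bound with a smaller exponent. Theorem 3 prescribes all $p$ marginals, attains the entropy exponent, and holds for all marginals at once.

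The proof borrows several ideas. Tracking the measure of the set of approximable targets is from [12], and Fourier analysis is used for this problem in [2, 3]. Repairing a constraint with variables of small reduced cost is from Dyer and Frieze [5]. The function $H$ plays a similar role in the work of Dyer, Füredi and McDiarmid [6] on random $0$–$1$ polytopes.

Section 2 recalls the four schemes. Section 3 compares `Loga` with the envelope, first on arbitrary boxes and then on random ones. Section 4 shows that the other three schemes are far weaker at most points of a random box, and Section 5 concludes.

## 2. Bounding Schemes

Logarithms are natural and $p\geqslant2$. We use the following notation:

- $P:=\{1,\dots,p\}$;
- $a_j:=\log(y_j^U/y_j^L)$, and $r:=\max_j e^{a_j}$;
- $t_j:=(y_j-y_j^L)/(y_j^U-y_j^L)$;
- $\langle u,v\rangle_J:=\sum_{j\in J}u_jv_j$, with the subscript omitted when the sum is over all indices;
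- $t_J$: the restriction of $t$ to $J$;
- $L_J:=\prod_{j\in J}y_j^L$ and $U_J:=\prod_{j\in J}y_j^U$;
- $conv_f$: the convex envelope of $f$ over the box;
- $\underline f_{\bullet}$: the lower bounding function of $f$ given by Scheme $\bullet$.

### 2.1. LOGARITHMIC TRANSFORMATION (Loga)

The secant of $\log y_j$ is $\log y_j^L+a_jt_j$. Hence

$$\underline\varphi^p_{\mathtt{Loga}}(y)=L_P\,e^{\langle a,t\rangle}.$$

This convex function agrees with $\varphi^p$ at the vertices $t\in\{0,1\}^p$. The convex envelope of a multilinear function at a point is the least average of vertex values over all representations of the point as a convex combination of vertices [17]. Therefore

$$\Gamma(t):=\frac{conv_{\varphi^p}(y)}{\underline\varphi^p_{\mathtt{Loga}}(y)}-1=\min_X\ \mathrm E\,\psi\big(\langle a,X-t\rangle\big),\qquad \psi(z):=e^z-1-z, \tag{4}$$

where $X$ ranges over the random vectors in $\{0,1\}^p$ with mean $t$. The function $\psi$ is nonnegative, decreases for $z<0$, increases for $z>0$, and satisfies

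$$z^2/3\leqslant\psi(z)\leqslant z^2\qquad\text{for } |z|\leqslant1. \tag{5}$$

### 2.2. THE OTHER SCHEMES (AI, rAI, Expo)

`AI` chooses $b_j\in\{y_j^L,y_j^U\}$, with an even number of upper bounds, and starts from

$$\varphi^p(y)\geqslant\varphi^p(y)-\prod_j(y_j-b_j). \tag{6}$$

It expands the right hand side into monomials of lower degree. Each monomial is replaced by a convex underestimator if its coefficient is positive, and by a concave overestimator otherwise. The maximum is then taken over all choices of $b$.

`rAI` fixes a bracketing of (1), that is, a binary tree whose nodes are subsets of $P$. It sets $z_{\{j\}}:=y_j$ and, for a node $C$ with children $A$ and $B$,

$$z_C:=\max\{L_Bz_A+L_Az_B-L_C,\ \ U_Bz_A+U_Az_B-U_C\}. \tag{7}$$

The bound is $z_P$. By induction, $L_C\leqslant z_C\leqslant\prod_{j\in C}y_j$.

`Expo` uses the identity [18, Theorem 4]

$$\varphi^p(y)=\frac1{p!\,2^{p-1}}\sum_{\Theta_2,\dots,\Theta_p\in\{-1,1\}}\Big(\prod_{j=2}^p\Theta_j\Big)\Big(y_1+\sum_{j=2}^p\Theta_jy_j\Big)^p. \tag{8}$$

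Each summand is replaced by a convex univariate underestimator over the range of its linear form.

## 3. Comparison of Loga with the Convex Envelope

### 3.1. ARBITRARY BOXES

We begin with a standard rounding fact (cf. [4]).

LEMMA 1. *Let $z\in[0,1]^n$ and let $a\in\mathbb R^n$ be positive. Then $z$ is a convex combination of points $v\in[0,1]^n$ that satisfy $\langle a,v\rangle=\langle a,z\rangle$ and have at most one fractional coordinate. Consequently, for each $c\in\mathbb R^n$ there is $x\in\{0,1\}^n$ with*

$$\langle c,x-z\rangle\geqslant0,\qquad|\langle a,x-z\rangle|\leqslant\max_ja_j.$$

*Proof.* Take for $v$ the vertices of the polytope $\{v\in[0,1]^n:\langle a,v\rangle=\langle a,z\rangle\}$. One of them has $\langle c,v-z\rangle\geqslant0$. Round its fractional coordinate, if any, in a direction that does not decrease $\langle c,v\rangle$. □

The constant in the next result is Specht's ratio [20], known from the converse of the arithmetic–geometric mean inequality.

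THEOREM 1. *On every positive box,*

$$\max_{t\in[0,1]^p}\big(1+\Gamma(t)\big)=S(r):=\frac{(r-1)\,r^{1/(r-1)}}{e\log r}.$$

*Proof.* On an edge in direction $j$, with $t_j=s$, we have

$$1+\Gamma=(1-s)e^{-a_js}+se^{a_j(1-s)}.$$

This is convex in $a_j$ with zero derivative at $a_j=0$, so it is nondecreasing for $a_j\geqslant0$. For $e^{a_j}=r$ it equals $(1+s(r-1))r^{-s}$. Its maximum is $S(r)$, attained at $s=1/\log r-1/(r-1)$. Thus $S(r)$ is the maximum over the edges.

By Lemma 1, any point is a convex combination of edge points at which `Loga` has the same value as at the point itself. Convexity of the envelope extends the bound to that point. □

The proof also shows that $S(r)\leqslant r$. We turn to lower bounds on $\Gamma$. For $x\in\{0,1\}^p$, let

$$\mu_t(x):=\prod_jt_j^{x_j}(1-t_j)^{1-x_j},\qquad T(t):=\{x:\mu_t(x)\geqslant e^{-H(t)-1}\}.$$

As $\mu_t$ is a probability distribution, $|T(t)|\leqslant e^{H(t)+1}$.

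LEMMA 2. *Let $0<\delta\leqslant1$. If $|\langle a,x-t\rangle|\geqslant\delta$ for all $x\in T(t)$, then $\Gamma(t)\geqslant\delta^2/(3(p+1))$.*

*Proof.* Let $X$ have mean $t$. The nonnegative variable $-\log\mu_t(X)$ is a sum of functions of single coordinates, so its mean is $H(t)$. Markov's inequality gives $\Pr(X\in T(t))\geqslant1/(H(t)+1)\geqslant1/(p+1)$. Now use (4) and (5). □

THEOREM 2. *Consider any positive box. Let $a_i=\max_ja_j$, $\bar a:=\min\{1,a_i\}$, and $0<\varepsilon<1$. For every choice of the coordinates $t_j$, $j\neq i$,*

$$\Gamma(t)\geqslant\frac{\varepsilon^2\bar a^2}{1500(p+1)}\,e^{-2H(t)}$$

*for all $t_i\in[0,1]$ outside a set of measure at most $\varepsilon$.*

*Proof.* Let $t'$ and $x'$ denote $t$ and $x$ without coordinate $i$, and let $H':=H(t')$. Then $H'\leqslant H(t)\leqslant H'+\log2$. If $x\in T(t)$, then $\mu_{t'}(x')\geqslant e^{-H'-1}/2$. Hence, as $t_i$ varies, all the sets $T(t)$ lie in one set of at most $4e^{H'+1}\leqslant11e^{H'}$ vectors.

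Put $\delta:=\varepsilon\bar ae^{-H'}/22$. Each of these vectors satisfies $|\langle a,x-t\rangle|<\delta$ on a set of values $t_i$ of measure at most $2\delta/a_i$. The total measure is at most $\varepsilon$, and Lemma 2 applies at all other values. □

EXAMPLE 1. Let $\Delta:=\min|\pm a_1\pm\cdots\pm a_p|$. At the center of the box,

$$1+\Gamma=\cosh(\Delta/2).$$

Indeed, an optimal partition and its complement attain this value. Nothing smaller is possible, because outside $(-\Delta/2,\Delta/2)$ the function $e^z$ lies above its secant through $\pm\Delta/2$.

For the box $[1,2]^3$ used in [18], the ratio at the center is $3/\sqrt8\approx1.0607$, close to the worst case $S(2)\approx1.0615$. Table 1 shows what happens with unequal widths.

*Table 1.* Values at the center when $y_j^L=1$ and $y_j^U$ is the $j$th prime (`rAI` is bracketed from left to right)

| $p$ | `rAI` | `Loga` | $conv_{\varphi^p}$ |
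|---|---|---|---|
| 3 | 4.5 | 5.4772 | 5.5 |
| 4 | 7.5 | 14.4914 | 14.5 |
| 5 | 12.5 | 48.0625 | 48.5 |
| 6 | 18.5 | 173.2917 | 173.5 |
| 7 | 26.5 | 714.4998 | 714.5 |
| 8 | 35.5 | 3114.4325 | 3114.5 |

### 3.2. RANDOM BOXES

We now make the following assumption, with a constant $\Phi$ that does not depend on $p$.

**(R)** *The numbers $a_1,\dots,a_p$ are independent and positive. Each has a density bounded by $\Phi$ and satisfies $\mathrm E\,a_j^2\leqslant\Phi$.*

The $a_j$ need not be identically distributed, and the lower bounds $y_j^L>0$ are arbitrary. For example, (R) holds with $\Phi=2$ if each interval is spanned by two independent uniform points of $(0,1)$.

"With high probability" means with probability tending to one as $p\to\infty$. Under (R), Markov's inequality and the density bound give, with high probability,

$$p^{-1}\leqslant\max_ja_j\leqslant p^{2/3}. \tag{9}$$

Two lemmas prepare the rounding theorem. The first supplies many roundings of a block of bounded size.

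LEMMA 3. *For $0<\tau<1/2$ and $\omega>0$ there is an integer $m$ with the following property. For all $t\in[\tau,1-\tau]^m$, $\beta>0$, $a\in[0,\beta]^m$ and $c\in\mathbb R^m$, the set*

$$A:=\{x\in\{0,1\}^m:\ \langle c,x-t\rangle\geqslant0,\ \ |\langle a,x-t\rangle|\leqslant\omega\beta m\}$$

*has at least $2e^{H(t)-\omega m}$ elements.*

*Proof.* Let $X$ have law $\mu_t$, and let $Z:=\langle c,X-t\rangle$. We first show that $\Pr(Z\geqslant0)\geqslant\tau/8$. This is trivial if $c=0$, so let $c\neq0$.

With $v_j:=t_j(1-t_j)\geqslant\tau/2$, we have $\mathrm E(X_j-t_j)^4\leqslant v_j\leqslant(2/\tau)v_j^2$. Expanding $Z^4$ gives $\mathrm EZ^4\leqslant(2/\tau)(\mathrm EZ^2)^2$. Hölder's inequality, the equation $\mathrm EZ=0$, and the Cauchy–Schwarz inequality give

$$\frac{(\mathrm EZ^2)^3}{\mathrm EZ^4}\leqslant(\mathrm E|Z|)^2=4(\mathrm EZ^+)^2\leqslant4\,\mathrm EZ^2\,\Pr(Z>0).$$

The claim follows.

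By Chebyshev's inequality,

$$\Pr\big(|\langle a,X-t\rangle|>\omega\beta m\big)\leqslant\frac1{4\omega^2m},\qquad \Pr\big(\mu_t(X)>e^{-H(t)+\omega m/2}\big)\leqslant\frac{\log^2\tau}{\omega^2m}.$$

For large $m$ these bounds add up to at most $\tau/16$. Hence $|A|\geqslant(\tau/16)e^{H(t)-\omega m/2}$, which is at least $2e^{H(t)-\omega m}$ for large $m$. □

The second lemma concerns the sums of such roundings. Fix constants $0<\alpha\leqslant1\leqslant\beta$, positive constants $M,\kappa,\eta$, and a positive integer $m$. Put $k:=\lceil\kappa p\rceil$.

A *pattern* in a set $N\subseteq P$ consists of disjoint subsets $B_1,\dots,B_n,K$ of $N$, with $|B_i|=m$ and $|K|=2k$, and of nonempty sets $A_i\subseteq\{0,1\}^{B_i}$. Write $B:=\bigcup_iB_i$. The *sums* and the *resolution* of the pattern are

$$\Sigma:=\big\{\langle a,x\rangle_{B\cup K}:\ x_{B_i}\in A_i\ \text{for all } i,\ \ x_K\in\{0,1\}^K\big\},\qquad \delta:=e^{\eta p}\prod_{i=1}^n\frac2{|A_i|}.$$

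LEMMA 4. *Let $a_j$, $j\in N$, be independent, with values in $[\alpha,\beta]$ and densities bounded by $M$. With high probability, uniformly in $N$ and in the distributions, the following holds. For every pattern with $\delta\leqslant1/2$ there is $s_0\in\mathbb R$ such that every closed interval of length $2\delta$ inside $[s_0-2\beta,s_0+2\beta]$ meets $\Sigma$.*

*Proof.* Let $\ell$ denote Lebesgue measure on $\mathbb R$. Throughout, $p$ is large in terms of the fixed constants.

*Step 1: a Fourier estimate.* We find a constant $\gamma\in(0,1/10]$ such that, with high probability, every $K_1\subseteq N$ of size $k$ satisfies

$$\prod_{j\in K_1}|\cos(a_j\xi/2)|\leqslant e^{-\gamma p}\qquad\text{for } 1/\beta\leqslant|\xi|\leqslant e^{2p}. \tag{10}$$

Choose $\rho\in(0,1)$ with $(9M\beta\rho)^{\kappa/2}\leqslant e^{-4}$. Fix $\xi\geqslant1/\beta$. The points $s\in[0,\beta]$ with $\mathrm{dist}(s\xi,2\pi\mathbb Z)\leqslant2\rho$ are covered by at most $\beta\xi/(2\pi)+2$ intervals of length $4\rho/\xi$. Their measure is thus at most $9\beta\rho$. The probability that $k/2$ or more of the $a_j$ lie in this set is at most $2^p(9M\beta\rho)^{k/2}\leqslant2^pe^{-4p}$.

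Take a union bound over a grid of spacing $\rho/\beta$ in $[1/\beta,e^{2p}]$, which has $O(e^{2p})$ points. With high probability, for every $\xi$ in this interval, fewer than $k/2$ indices have $\mathrm{dist}(a_j\xi,2\pi\mathbb Z)\leqslant\rho$. The product in (10) is then at most $\cos(\rho/2)^{k/2}$. This proves (10).

Now fix a pattern with $\delta\leqslant1/2$, and split $K$ into sets $K_1,K_2$ of size $k$. Steps 2–4 show that, with probability $1-e^{-\Omega(p^2)}$, either (10) fails for this $K_1$ or the pattern has the required property. There are at most $(p+2)^p\,2^{2^mp}=e^{O(p\log p)}$ patterns, so a union bound will complete the proof.

*Step 2: the blocks cover a set of measure $e^{-\gamma p/2}$.* Define

$$W_0:=[0,\delta],\qquad W_i:=W_{i-1}+\{\langle a,x\rangle_{B_i}:x\in A_i\},\qquad \ell_i:=\ell(W_i).$$

Call $i$ *bad* if $\ell_{i-1}<e^{-\gamma p/2}$ and $\ell_i<|A_i|\ell_{i-1}/2$.

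Condition on the weights in the earlier blocks. For distinct $x,x'\in A_i$, the variable $Y:=\langle a,x-x'\rangle_{B_i}$ has density at most $M$. Hence

$$\mathrm E\,\ell\big(W_{i-1}\cap(W_{i-1}+Y)\big)\leqslant M\ell_{i-1}^2.$$

The measure of a union is at least the sum of the measures minus the sum of the pairwise overlaps. By Markov's inequality, the conditional probability that $i$ is bad is therefore at most $M2^me^{-\gamma p/2}$. So the probability of $\eta p/m$ or more bad indices is at most

$$2^p\big(M2^me^{-\gamma p/2}\big)^{\eta p/m}=e^{-\Omega(p^2)}.$$

Suppose that fewer indices are bad. The sequence $\ell_i$ is nondecreasing and $|A_i|\leqslant2^m$. If $\ell_n<e^{-\gamma p/2}$, we would therefore have

$$\ell_n\geqslant\delta\,2^{-\eta p}\prod_i\frac{|A_i|}2>1,$$

a contradiction. So $\ell_n\geqslant e^{-\gamma p/2}$.

As $W_n\subseteq[0,\beta p+1]$, its intersection $W$ with some unit interval has $\ell(W)\geqslant e^{-\gamma p}$. The set $W$ is a union of at most $2^p$ disjoint intervals.

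*Step 3: the set $K_1$ spreads $W$ over nearly all of an interval.* Assume (10) for $K_1$. This step is deterministic. Let $f$ be the uniform probability density on $W$. Let $g$ be the convolution of $f$ with the law of a uniformly random subset sum of $(a_j)_{j\in K_1}$. Then $g$ vanishes outside

$$V:=W+\{\langle a,x\rangle_{K_1}:x\in\{0,1\}^{K_1}\}.$$

With $\hat f(\xi):=\int f(s)e^{-i\xi s}\,ds$, we have

$$|\hat g(\xi)|=|\hat f(\xi)|\prod_{j\in K_1}|\cos(a_j\xi/2)|,\qquad\|f\|_2^2\leqslant e^{\gamma p},\qquad|\hat f(\xi)|\leqslant\frac{2^{p+1}e^{\gamma p}}{|\xi|}.$$

Let $g_0$ be the real function whose transform is $\hat g$ restricted to $|\xi|\leqslant1/\beta$. Plancherel's theorem, (10), and $\gamma\leqslant1/10$ give

$$\|g-g_0\|_2^2\leqslant e^{-2\gamma p}\|f\|_2^2+\frac{4^{p+1}}{\pi}e^{2\gamma p-2p}\leqslant2e^{-\gamma p}. \tag{11}$$

Since $|\cos u|\leqslant e^{-u^2/2}$ for $|u|\leqslant1/2$,

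$$|g_0'|\leqslant\frac1{2\pi}\int|\xi|e^{-k\alpha^2\xi^2/8}\,d\xi\leqslant\frac2{k\alpha^2}. \tag{12}$$

The density $g$ has variance at most $k\beta^2/2$. So at least half of its mass lies in an interval of length $2\beta\sqrt k$. By (11) and the Cauchy–Schwarz inequality, the integral of $g_0$ over that interval is at least $1/3$. Hence $g_0(s_0)\geqslant1/(6\beta\sqrt k)$ for some $s_0$.

By (12), $g_0\geqslant1/p$ on $J:=[s_0-3\beta,s_0+3\beta]$. As $g=0$ on $J\setminus V$, (11) yields

$$\ell(J\setminus V)\leqslant2p^2e^{-\gamma p}.$$

*Step 4: the set $K_2$ closes the remaining holes.* Condition on the weights in $B\cup K_1$, which determine $V$ and $s_0$. Put

$$J':=[s_0-2\beta,s_0+2\beta],\qquad V':=\bigcup_{j\in K_2}(V+a_j)\subseteq\Sigma+[0,\delta].$$

A point $s\in J'$ lies outside $V'$ only if $s-a_j\in J\setminus V$ for all $j\in K_2$. These $k$ events are independent. By Fubini's theorem, Markov's inequality, and $\delta\geqslant2^{-p}$,

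$$\Pr\big(\ell(J'\setminus V')\geqslant\delta\big)\leqslant4\beta\,2^p\big(2Mp^2e^{-\gamma p}\big)^k=e^{-\Omega(p^2)}.$$

Suppose that $\ell(J'\setminus V')<\delta$ and $[s,s+2\delta]\subseteq J'$. Then $[s+\delta,s+2\delta]$ meets $\Sigma+[0,\delta]$, so $[s,s+2\delta]$ meets $\Sigma$. □

Because Lemma 4 holds for all patterns at once, we may choose the pattern after seeing the weights, the point, and a candidate separating hyperplane.

THEOREM 3. *Assume (R) and let $\varepsilon>0$. With high probability, every $t\in[0,1]^p$ lies in the convex hull of*

$$\big\{x\in\{0,1\}^p:\ |\langle a,x-t\rangle|\leqslant e^{-H(t)+\varepsilon p}\big\}.$$

*Proof.* We may assume $\varepsilon<1$. Put $\eta:=\varepsilon/11$. Choose $\alpha\leqslant1\leqslant\beta$ and $\tau<1/2$, all positive, with $\Phi\alpha+\Phi/\beta^2\leqslant\eta/2$ and $h(\tau)\leqslant\eta$. Set

$$\omega:=\frac{\tau\alpha\eta}{5\beta},\qquad\kappa:=\frac{\tau\omega}4,\qquad k:=\lceil\kappa p\rceil,\qquad d:=\lceil\eta p\rceil,$$

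and take $m$ from Lemma 3.

Let $N:=\{j:\alpha\leqslant a_j\leqslant\beta\}$. Each index lies outside $N$ with probability at most $\eta/2$, so $|P\setminus N|\leqslant\eta p$ with high probability. Given $N$, the weights indexed by $N$ are independent with densities at most $M:=2\Phi$. We may therefore assume this bound on $|P\setminus N|$, the bounds (9), and the conclusion of Lemma 4. The rest of the proof is deterministic, with $p$ large.

Fix $t$. By the separation theorem, it suffices to find, for each $c\in\mathbb R^p$, a vector $x\in\{0,1\}^p$ with

$$\langle c,x-t\rangle\geqslant0,\qquad|\langle a,x-t\rangle|\leqslant e^{-H(t)+11\eta p}. \tag{13}$$

If $H(t)<10\eta p$, then Lemma 1 and (9) provide $x$. Suppose that $H(t)\geqslant10\eta p$, and let

$$F:=\{j\in N:\tau\leqslant t_j\leqslant1-\tau\}.$$

Then $H(t_F)\geqslant H(t)-2\eta p$, and in particular $|F|\geqslant8\eta p$.

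*Step 1: partition the variables.* Choose any $D\subseteq F$ of size $2d$. Let $\lambda$ be a median of the numbers $c_j/a_j$, $j\in D$, and put $c':=c-\lambda a$. Then $D$ splits into sets $D_+,D_-$ of size $d$, with $c_j'\geqslant0$ on $D_+$ and $c_j'\leqslant0$ on $D_-$.

Next choose $2k+\lceil2k/\tau\rceil$ indices from $F\setminus D$. Let $K$ consist of $2k$ of them with the smallest $|c_j'|$, and let $G$ consist of the others. Note that

$$|G|+|K|\leqslant4k/\tau\leqslant\omega p+4/\tau\leqslant\eta p. \tag{14}$$

Divide the rest of $F$ into blocks $B_1,\dots,B_n$ of size $m$, leaving fewer than $m$ indices over. Let $B$ be the union of the blocks and $R:=P\setminus(B\cup D\cup G\cup K)$. As $|F\setminus B|\leqslant4\eta p$, we have $H(t_B)\geqslant H(t)-5\eta p$.

*Step 2: choose the pattern.* Let $A_i$ be the set given by Lemma 3 for the restrictions of $t$, $a$ and $c'$ to $B_i$. Together with $K$, these sets form a pattern. Its resolution satisfies

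$$\delta\leqslant e^{\eta p-H(t_B)+\omega p}\leqslant e^{-H(t)+7\eta p}\leqslant1/2.$$

Let $s_0$ be given by Lemma 4. It is within $\delta$ of an element of $\Sigma$. By the definition of the $A_i$,

$$|s_0-\langle a,t\rangle_{B\cup K}|\leqslant\omega\beta p+\beta|K|+1. \tag{15}$$

*Step 3: round $G$ and $R$.* For $j\in G$, set $x_j:=1$ if $c_j'\geqslant0$ and $x_j:=0$ otherwise. Then

$$\langle c',x-t\rangle_G\geqslant\tau\sum_{j\in G}|c_j'|\geqslant\sum_{j\in K}|c_j'|.$$

Hence $\langle c',x-t\rangle_{G\cup K}\geqslant0$ however $x_K$ is chosen later. On $R$, use Lemma 1 to obtain $\langle c',x-t\rangle_R\geqslant0$ and $|\langle a,x-t\rangle_R|\leqslant p^{2/3}$.

*Step 4: use $D$ to move the target close to $s_0$.* Put

$$w:=\langle a,t\rangle_{B\cup K}-\langle a,x-t\rangle_{G\cup R}-s_0.$$

By (14), (15) and the choice of $\omega$,

$$|w|\leqslant2\omega\beta p+4\beta/\tau+p^{2/3}+1\leqslant\tau\alpha d.$$

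If $w\geqslant0$, raise the coordinates of $t_D$ in $D_+$ by the common amount $w/\sum_{D_+}a_j\leqslant\tau$. If $w<0$, lower those in $D_-$ by $|w|/\sum_{D_-}a_j\leqslant\tau$. In either case we obtain $z\in[0,1]^D$ with $\langle a,z-t\rangle_D=w$ and $\langle c',z-t\rangle_D\geqslant0$. Rounding $z$ by Lemma 1 gives $x_D$ with

$$\langle c',x-t\rangle_D\geqslant0,\qquad|\langle a,x-t\rangle_D-w|\leqslant\beta.$$

*Step 5: round $B$ and $K$.* Let $s_1:=s_0+w-\langle a,x-t\rangle_D$, so that $|s_1-s_0|\leqslant\beta$. Every completion of $x$ with $x_{B_i}\in A_i$ and $x_K\in\{0,1\}^K$ satisfies

$$\langle c',x-t\rangle\geqslant0,\qquad\langle a,x-t\rangle=\langle a,x\rangle_{B\cup K}-s_1.$$

As $2\delta\leqslant\beta$, both $[s_1-2\delta,s_1]$ and $[s_1,s_1+2\delta]$ meet $\Sigma$. We can thus choose the completion so that $|\langle a,x-t\rangle|\leqslant2\delta$ and $\lambda\langle a,x-t\rangle\geqslant0$. Since $c=c'+\lambda a$, this gives (13). □

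We can now determine the gap. Define

$$q(u):=\frac{\int_0^1e^{us-2h(s)}\,ds}{\int_0^1e^{us}\,ds}\in(1/4,1).$$

THEOREM 4. *Assume (R) and let $0<\varepsilon<1$.*

(i) *With high probability, $\Gamma(t)\leqslant e^{-2H(t)+\varepsilon p}$ for all $t\in[0,1]^p$.*

(ii) *For each nonrandom $t$ with $H(t)\geqslant1$, we have $\Gamma(t)\geqslant e^{-2H(t)}/(6p^7)$ with probability at least $1-22\Phi/p$.*

(iii) *With high probability, $e^{-(1+\varepsilon)p}\leqslant\Gamma(t)\leqslant e^{-(1-\varepsilon)p}$ on at least a fraction $1-\varepsilon$ of the box.*

(iv) *With high probability, the integrals over the box satisfy*

$$e^{-\varepsilon p}\prod_jq(a_j)\ \leqslant\ \frac{\int\big(conv_{\varphi^p}-\underline\varphi^p_{\mathtt{Loga}}\big)\,dy}{\int\underline\varphi^p_{\mathtt{Loga}}\,dy}\ \leqslant\ e^{\varepsilon p}\prod_jq(a_j).$$

*Proof.* (i) Apply Theorem 3 with $\varepsilon/4$, and put $\delta:=e^{-H(t)+\varepsilon p/4}$. If $\delta\leqslant1$, then (4) and (5) give $\Gamma(t)\leqslant\delta^2$. Otherwise $H(t)<\varepsilon p/4$. Theorem 1 and (9) then give $\Gamma(t)\leqslant r\leqslant e^{\varepsilon p/2}$, which suffices.

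(ii) Since $h(s)\leqslant2\sqrt{\min\{s,1-s\}}$, some $j$ has $\min\{t_j,1-t_j\}\geqslant1/(4p^2)$. For each $x\in\{0,1\}^p$, the variable $\langle a,x-t\rangle$ therefore has density at most $4p^2\Phi$. Put $\delta:=e^{-H(t)}/p^3$. The hypothesis of Lemma 2 fails with probability at most $8p^2\Phi\,\delta\,|T(t)|\leqslant22\Phi/p$.

(iii) We have $\int_0^1h(s)\,ds=1/2$. By Chebyshev's inequality, $|H(t)-p/2|\leqslant\varepsilon p/4$ on all but a vanishing fraction of the box. Combine this with (9), and with part (i) and Theorem 2, both applied with $\varepsilon/2$.

(iv) The middle quantity is $\int\Gamma(t)e^{\langle a,t\rangle}dt\big/\int e^{\langle a,t\rangle}dt$, so (i) gives the upper bound. For the lower bound, apply Theorem 2 with $\varepsilon=1/2$. Along each line in direction $i$, the function $e^{\langle a,t\rangle-2H(t)}$ varies by a factor of at most $4r$. Hence

$$\int\Gamma(t)e^{\langle a,t\rangle}dt\geqslant\frac{\bar a^2}{48000\,(p+1)\,r}\int e^{\langle a,t\rangle-2H(t)}dt.$$

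By (9), the factor in front is $e^{-o(p)}$. □

REMARK 1. Some assumption on the widths is necessary. On $[1,2]^p$, the envelope is the piecewise linear interpolant of $2^s$ at the integers, evaluated at $s=\sum_jt_j$ [21]. There, $\Gamma$ depends only on the fractional part of $s$ and does not decay with $p$. In the other direction, Theorem 2 shows that no box with $r$ bounded away from one has a typical gap smaller than $e^{-p-o(p)}$. Among such boxes, random ones have the best possible exponent.

The results extend to sums of monomials that share variables. Let

$$f(y):=\sum_ic_i\prod_{j\in J_i}y_j\not\equiv0,\qquad c_i\geqslant0,$$

and let $\underline f_{\mathtt{Loga}}$ be obtained by applying `Loga` to each term. Let $Q_1,\dots,Q_n$ partition $P$ so that each $J_i$ is a union of classes.

THEOREM 5. *On every positive box, $\underline f_{\mathtt{Loga}}\leqslant conv_f\leqslant S(r)^n\,\underline f_{\mathtt{Loga}}$. Under (R), for each $\varepsilon>0$, with high probability*

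$$conv_f(y)\leqslant\underline f_{\mathtt{Loga}}(y)\prod_{l=1}^n\Big(1+e^{-2H(t_{Q_l})+\varepsilon p}\Big)$$

*for all such $f$, all such partitions, and all $y$ in the box.*

*Proof.* The first inequality holds because $\underline f_{\mathtt{Loga}}$ is a convex underestimator of $f$. Let $t^l$ equal $t$ on $Q_l$ and zero elsewhere. Round the classes independently, using on $Q_l$ a minimizer of (4) for $t^l$. The resulting random vertex has mean $y$.

The expected value of term $i$ at this vertex is its `Loga` bound multiplied by $\prod_{Q_l\subseteq J_i}(1+\Gamma(t^l))$. Hence $conv_f\leqslant\underline f_{\mathtt{Loga}}\prod_l(1+\Gamma(t^l))$. Now apply Theorems 1 and 4(i). □

## 4. Comparison of the Four Schemes

At a typical point of a random box, the other three schemes come nowhere near the envelope.

THEOREM 6. *Assume (R), and let $y$ be drawn uniformly from the box. With high probability over the box and the point:*

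(i) $\underline\varphi^p_{\mathtt{AI}}(y)<0$;

(ii) $\underline\varphi^p_{\mathtt{Expo}}(y)<0$;

(iii) $\underline\varphi^p_{\mathtt{rAI}}(y)\leqslant e^{-p/(6\Phi)}\,\underline\varphi^p_{\mathtt{Loga}}(y)$ *for every bracketing.*

*Proof.* Define the margins

$$\sigma_j:=\frac{\min\{y_j-y_j^L,\ y_j^U-y_j\}}{y_j}\geqslant\min\{t_j,1-t_j\}\,(1-e^{-a_j}).$$

For $s\leqslant1/4$ we have $\Pr(\sigma_j\leqslant s)\leqslant2(1+\Phi)\sqrt s$. So, with high probability, all margins are at least $p^{-3}$, and at most $p^{4/5}$ of them are below $p^{-1/2}$. In that case every $C\subseteq P$ satisfies

$$\prod_{j\in C}(1+\sigma_j)\geqslant\exp\Big(\frac{|C|-p^{4/5}}{2\sqrt p}\Big). \tag{16}$$

The density bound gives $\mathrm E\,a_j\geqslant1/(2\Phi)$. By the inequalities of Markov and Chebyshev, with high probability we also have

$$a_1+a_2\leqslant\log p,\qquad\sum_ja_j^2\leqslant p\log p,\qquad\langle a,t\rangle\geqslant\frac p{5\Phi}. \tag{17}$$

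Assume all these bounds, with $p$ large.

(i) For every choice of $b$, the monomial $\prod_{j\geqslant3}y_j$ has coefficient $-b_1b_2$ on the right hand side of (6). The point $y$ is the midpoint of the two points $((1\pm\sigma_j)y_j)_j$ of the box. So any concave overestimator of this monomial is at least $\frac12\prod_{j\geqslant3}(1+\sigma_j)y_j$ at $y$.

The other replacements can only lower the bound, and $b_1b_2\geqslant e^{-a_1-a_2}y_1y_2$. By (16) and (17),

$$\underline\varphi^p_{\mathtt{AI}}(y)\leqslant\varphi^p(y)\Big(1-\frac1p\Big(\frac12e^{\sqrt p/3}-1\Big)\Big)<0.$$

(ii) Let $Y:=\sum_jy_j$, and let $y_i$ be the smallest of $y_2,\dots,y_p$. The linear form $\theta:=Y-2y_i$ occurs in (8) with a negative sign, and $\theta\geqslant(1-2/(p-1))Y$. With $s:=p^{-3}Y$, both $\theta-s$ and $\theta+s$ lie in the range of this form over the box. Hence any concave overestimator of its $p$th power exceeds $\theta^p$ by at least

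$$\frac{(\theta+s)^p+(\theta-s)^p}2-\theta^p\geqslant\binom p2\theta^{p-2}s^2\geqslant p^{-6}Y^p\geqslant p^{p-6}\varphi^p(y).$$

The last step is the arithmetic–geometric mean inequality. Thus

$$\underline\varphi^p_{\mathtt{Expo}}(y)\leqslant\varphi^p(y)\Big(1-\frac{p^{p-6}}{p!\,2^{p-1}}\Big),$$

which is negative by Stirling's formula.

(iii) Fix a bracketing, and put $\pi_C:=\prod_{j\in C}(1+\sigma_j)^{-1}\geqslant z_C/U_C$. Call an internal node $C$ *upper* if the maximum in (7) is attained by the second entry. That entry is then positive, so $\pi_A+\pi_B>1$. Consequently $\pi_A>1-\pi_B\geqslant p^{-3}/2$, and likewise for $\pi_B$. Hence $\pi_C\geqslant p^{-6}/4$, and (16) gives $|C|\leqslant2p^{4/5}$.

At every other internal node,

$$z_C/L_C-1=(z_A/L_A-1)+(z_B/L_B-1).$$

Descend from the root, stopping at upper nodes and leaves. This partitions $P$ into at most $p$ sets $C$, each of size at most $2p^{4/5}$. By the Cauchy–Schwarz inequality and (17),

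$$\frac{z_P}{L_P}\leqslant\sum_C\frac{z_C}{L_C}\leqslant\sum_C\exp\Big(\sum_{j\in C}a_j\Big)\leqslant p\exp\sqrt{2p^{9/5}\log p}=e^{o(p)}.$$

On the other hand, (17) gives $\underline\varphi^p_{\mathtt{Loga}}(y)\geqslant L_P\,e^{p/(5\Phi)}$. □

REMARK 2. The bound `rAI` is always positive on a positive box. Part (i) therefore shows that Conjecture 3 of [18], that `AI` dominates `rAI` on positive boxes, is false for large $p$.

## 5. Conclusions

On every positive box, the logarithmic bound is within the factor $S(r)$ of the convex envelope of a monomial, regardless of the degree. For random boxes satisfying (R), its relative gap at most points is $e^{-2H(t)+o(p)}=e^{-p+o(p)}$. A single exponential of an affine function thus reproduces the envelope to exponential accuracy, at points where the other three schemes miss it by an exponential factor or give a negative bound.

The results for random boxes are asymptotic, and the proof gives no useful estimate of the $o(p)$ term for small $p$. They also say little near low-dimensional faces, where $H$ is small and the guarantee is that of Theorem 1. Two questions remain open: the true order of the error term in (3), and the construction of explicit boxes that attain the exponent.
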